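# The Depth Threshold for Scale-Continuous Message Passing on Unweighted Graphs Is $N^{1/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Koke et al. (2026) showed that standard graph neural networks (GNNs) are discontinuous across graph resolutions, and repaired this by propagating with dense Laplace-transform matrices. We determine the depth at which this repair becomes dispensable on unweighted graphs with $N$ nodes. Consider models that see only the multiset of $r(N)$-hop neighbourhoods. If $\liminf r(N)/N^{1/3}=0$, every scale-continuous model of this kind is blind: its limiting output depends only on the mean input feature. Otherwise, message passing of depth $r(N)$, with unrestricted width and readout, reproduces the scale limits of every Laplace-transform network. For resolvent networks we bound the error after $r\le N$ rounds by $C\exp(-c\sqrt{r^3/N})$ on every unweighted graph, and show that this exponent is optimal for $N^{1/3}\le r\le N/18$. Fixed polynomial approximations of the resolvent need degree of order $\sqrt N$. The main tool is a decay estimate for the resolvent in which rounds of colour refinement take the place of graph distance.

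## 1 Introduction

A tightly connected cluster behaves, under diffusion, like a single node. Koke et al. (2026) call a network *scale-continuous* if its embeddings respect this, and show that common architectures do not. Their remedy replaces propagation along edges by heat kernels, resolvents and other Laplace transforms of the Laplacian. They test it both on graphs with diverging edge weights and on unweighted graphs with increasingly dense clusters.

Their negative results concern particular propagation rules at fixed depth. This leaves two questions. Could a better designed local architecture be scale-continuous? And how much depth would it take to do without dense propagation?

Classical bounds suggest large answers. Polynomial approximation of the resolvent takes about $\sqrt N$ rounds. Colour refinement, which describes what message passing can see, may take $N-1$ rounds to stabilise (Kiefer & McKay, 2020). We show that the answer on unweighted graphs is $N^{1/3}$.[^1]

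Our **contributions** are:

- **A lower bound for all local architectures.** Below depth $N^{1/3}$, a scale-continuous model that sees only neighbourhood statistics is blind to the graph (Theorem 3.1).
- **A decay estimate along colour refinement**, valid on all undirected weighted graphs (Lemma 4.1).
- **A matching construction.** With unrestricted width and readout, depth $cN^{1/3}$ suffices for every $c>0$ (Theorem 5.1).
- **The optimal error exponent** for resolvent networks (Theorem 5.3). At the cost of a factor $\log^{2/3}N$ in depth, these networks can also be approximated at every node without any global operation (Corollary 5.4).

[^1]: Appendix A discusses earlier work and the origin of the techniques we use.

## 2 Graphs and Graph Learning

### 2.1 Graphs and their Coarse-Grainings

A graph has node weights $\mu_v>0$ and symmetric edge weights $A_{uv}\ge0$ with $A_{vv}=0$. With $M=\operatorname{diag}(\mu_v)$ and degree matrix $D$, its Laplacian is $L=M^{-1}(D-A)$. Rescaling $A$ and $M$ together leaves $L$ unchanged, so we always take $\sum_v\mu_v=1$. Norms refer to $\langle f,g\rangle=\sum_v\mu_vf_vg_v$, and we put
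$$\|f\|_{L+\lambda}^2=\langle f,(L+\lambda)f\rangle,\qquad R_\lambda=(L+\lambda)^{-1},\qquad R=R_1.$$
Input features $X_v$ lie in the unit ball of a fixed Euclidean space.

An **unweighted graph** on $N$ nodes has $\mu_v=1/N$ and $A_{uv}\in\{0,1/N\}$. Then $L$ is the usual combinatorial Laplacian.

For a partition $\pi$, the coarse graph $G/\pi$ sums node weights within cells and edge weights between cells. The map $J^\downarrow$ averages over cells and $J^\uparrow$ copies values back. Thus $J^\downarrow J^\uparrow=I$, and the coarse Laplacian is $\underline L=J^\downarrow LJ^\uparrow$. We write $\psi^\pi=J^\uparrow\psi(\underline L)J^\downarrow$, and likewise $R_\lambda^\pi$.

### 2.2 Graph Neural Networks

**Laplace-transform networks.** A *filter* is a function $\psi(z)=\int e^{-tz}\,d\hat\psi(t)$, where $\hat\psi$ is a finite signed measure on $(0,\infty)$. A network starts from $Z=(\psi_1(L)X,\dots,\psi_m(L)X)$ and applies finitely many steps of three kinds:

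- a *filter step* appends $\psi(L)Z$ to $Z$;
- a *pointwise step* applies a continuous map to each row $Z_v$;
- a *message step* replaces $Z_v$ by $\sum_u\psi(L)_{vu}\,\phi(Z_v,Z_u)$, with $\phi$ continuous.

Its embedding is $F(G,X)=\sum_v\mu_vZ_v$. This covers the spectral and message passing networks of Koke et al., with total node weight normalised to one. A **resolvent network** has no message steps, Lipschitz pointwise maps, and filters $(z+\lambda)^{-j}$ with $\lambda>0$ and integer $j\ge1$.

**Message passing networks.** Colour refinement starts from $c_0(v)=X_v$. The colour $c_{r+1}(v)$ consists of $c_r(v)$ together with the numbers $\sum_{u:\,c_r(u)=c}A_{vu}/\mu_v$, indexed by the colours $c$. Let $\pi_r$ be the partition by $c_r$, and let $V_r$ be the space of functions constant on its cells.

An **$r$-round MPNN** is any function of the histogram that records the total weight of each colour $c_r$. For a finite feature alphabet and fixed $N$, every such function on unweighted graphs is realised by a sufficiently wide GIN of depth $r$ with a readout network (Xu et al., 2019).

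**Local models.** An embedding of unweighted graphs is **$r$-local** if it depends only on the multiset of isomorphism types of rooted $r$-balls, including features. This class contains all $r$-round MPNNs. It also contains networks that interleave $r$ one-hop layers with virtual nodes or global attention, provided they use no node identifiers or non-local positional encodings. Indeed, by induction over layers, each hidden state is determined by the node's ball and the multiset of all balls.

A *model* specifies one embedding for each $N$. Its depth $r(N)\ge1$ may depend on $N$.

### 2.3 Scale Continuity with Binary Edges

We formalise the binary edge setting of Koke et al. using their heat kernel criterion.

**Definition 2.1.** Unweighted graphs $(G_n,X_n)$ with $N_n\to\infty$ nodes **converge** to a finite weighted graph $(H,Y)$ if there are partitions $\sigma_n$, with cells indexed by the nodes of $H$, such that:

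1. the node weights, edge weights and features $J^\downarrow X_n$ of $G_n/\sigma_n$ converge to those of $(H,Y)$;
2. $\|e^{-tL_n}-J^\uparrow e^{-t\underline L_n}J^\downarrow\|\to0$ for every $t>0$.

A model $f$ is **scale-continuous** if, along every such sequence, $f(G_n,X_n)$ converges to a value $f^*(H,Y)$ depending only on $(H,Y)$. It is **blind** if $f^*(H,Y)$ depends only on $\sum_a\mu_aY_a$.

Every $(H,Y)$ occurs as a limit, as Appendix C.2 shows. A blind model therefore ignores all edges of every limit graph.

## 3 The Obstruction: Long Dense Clusters

Arrange $N$ nodes in a cycle of $\ell$ layers of size $k$, and join consecutive layers completely. The spectral gap is of order $k/\ell^2=N/\ell^3$. For $\ell\ll N^{1/3}$, diffusion treats the cycle as a single node. For $r\ll\ell$, however, an $r$-local model cannot detect that several such cycles have been cut open and glued into one. Scale continuity then forces it to identify a graph with its total collapse.

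**Theorem 3.1.** *If $\liminf_{N\to\infty}r(N)/N^{1/3}=0$, every scale-continuous $r(N)$-local model on unweighted graphs is blind.*

The proof is in Appendix C. It assumes nothing about the width, regularity or computational power of the model.

## 4 Solution: Decay Along Colour Refinement

For a converse, it is not enough to show that heat travels only about $N^{1/3}$ hops. A node's colour can carry far less information than its ball. In a path with an added universal node, for example, every $2$-ball is the whole graph, while colour refinement runs for a linear number of rounds.

We therefore prove decay directly along the spaces $V_r$.

**Lemma 4.1.** *Let $\kappa>0$ satisfy $A_{uv}\le\kappa\mu_u\mu_v$ for all $u,v$. Let $\lambda>0$, let $s,\ell\ge1$ be integers, and let $x\in V_s$. There is $y\in V_{s+\ell}$ with*
$$\|R_\lambda x-y\|_{L+\lambda}\le\sqrt{2/\lambda}\;e^{-\rho}\,\|x\|,\qquad \rho=\min\Big\{\frac\ell2,\ \frac1{40}\sqrt{\frac{\lambda\ell^3}{\kappa}}\Big\}.$$

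For an unweighted graph we may take $\kappa=N$.

The proof is in Appendix D. The Laplacian is block tridiagonal with respect to the successive differences of the spaces $V_r$. A trace inequality shows that at least half of any $\ell$ consecutive couplings behave as though all degrees were $O(\kappa/\ell)$. Each such coupling contributes a decay exponent of order $\min\{1,\sqrt{\lambda\ell/\kappa}\}$.

## 5 The Result: Scale-Continuous Message Passing

### 5.1 The Threshold

Given a Laplace-transform network $F$, use colour classes as super-nodes and set
$$F^{[r]}(G,X)=F(G/\pi_r,\,J^\downarrow X).$$
The histogram of $c_{r+1}$ determines the weights and features of $G/\pi_r$. Hence $F^{[r]}$ is an $(r+1)$-round MPNN.

**Theorem 5.1.** *Let $F$ be a Laplace-transform network and suppose $\liminf r(N)/N^{1/3}>0$. Whenever unweighted graphs $(G_n,X_n)$ converge to $(H,Y)$,*
$$F(G_n,X_n)\to F(H,Y)\qquad\text{and}\qquad F^{[r(N_n)-1]}(G_n,X_n)\to F(H,Y).$$

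For scalar features, consider the resolvent network
$$F_0(G,X)=\sum_v\mu_v\,|(RX)_v|.$$
Take two nodes of weight $1/2$ with features $\pm1$, joined by an edge of weight $w$. There $F_0=1/(1+4w)$, so $F_0$ is not blind. Theorems 3.1 and 5.1 now give the exact threshold.

**Corollary 5.2.** *On unweighted graphs, a non-blind scale-continuous $r(N)$-local model exists if and only if $\liminf r(N)/N^{1/3}>0$. When one exists, it can be chosen to be an $r(N)$-round MPNN.*

### 5.2 Quantitative Guarantees

The next theorem requires no cluster structure.

**Theorem 5.3.**

*(a) For each resolvent network $F$ there are $C,c>0$ such that, for all $r\ge1$ and every weighted graph with $A_{uv}\le\kappa\mu_u\mu_v$,*
$$\|F(G,X)-F^{[r]}(G,X)\|\le C\exp\Big(-c\min\big\{r,\sqrt{r^3/\kappa}\big\}\Big).$$
*On unweighted graphs with at most $N$ nodes and for $r\le N$, the error is thus at most $C\exp(-c\sqrt{r^3/N})$.*

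*(b) If $N^{1/3}\le r\le N/18$, every $r$-local embedding differs from $F_0$ by at least $\exp(-54\sqrt{r^3/N})$ on some unweighted graph with at most $N$ nodes.*

The readout of $F^{[r]}$ has access to the entire colour histogram. With slightly more depth, no global operation is needed.

**Corollary 5.4.** *For each resolvent network there is $C$ with the following property. For $N\ge2$ and $r\ge CN^{1/3}\log^{2/3}N$, there is a function $g$ such that the final node features satisfy*
$$|Z_v-g(c_r(v))|\le1/N$$
*at every node of every unweighted graph with at most $N$ nodes.*

Part (b) is proved in Appendix C and the other statements in Appendix E.

**Comparison with polynomial filters.** Suppose a polynomial $p$ satisfies $\|p(L)-R\|\le1/10$ on all unweighted graphs with at most $N$ nodes, where $N\ge3$. Stars supply every eigenvalue in $\{0,\dots,N\}$. On this set $p$ therefore takes values in $[-0.1,1.1]$, and $p(0)-p(1)\ge0.3$.

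A polynomial whose values on $\{0,\dots,N\}$ lie in an interval of length $b$, and whose derivative has modulus at least $a$ somewhere on $[0,N]$, has degree at least $\sqrt{aN/(a+b)}$. This is the Ehlich–Zeller and Rivlin–Cheney bound, as stated by Nisan & Szegedy (1994). Hence $\deg p\ge\sqrt{N/5}$, which is polynomially more than message passing needs.

## 6 Discussion

On unweighted graphs, the discontinuity found by Koke et al. affects every non-blind local architecture below depth $N^{1/3}$. From that depth on, it can be avoided by message passing along the original edges.

Our upper bounds concern the information that message passing gathers. They give no bound on width or running time, and do not say that training finds these networks. The lower bound does not cover node identifiers, spectral positional encodings or higher-order networks. We do not know whether the logarithm in Corollary 5.4 is necessary.

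## A Discussion of Related Work

**Scale continuity (Koke et al., 2026; Koke, 2026).** The heat kernel criterion, the Laplace-transform architectures and the convergence of tightly connected clusters come from these works. Lemma B.3 is a version of that convergence for growing graphs. The first limit in Theorem 5.1 is the continuity statement of Koke et al., which we reprove in our setting.

**Depth lower bounds (Fagin et al., 1995; Loukas, 2020; Wang et al., 2026).** Cutting and regluing cycles is the classical argument that connectivity is not local. Loukas proves depth and width bounds for specific graph problems, and Wang et al. give error floors for targets with growing dependency radius. Theorem 3.1 fixes no target: it applies to every model with the continuity property.

**Decay of heat kernels (Folz, 2011; Bauer et al., 2017).** Gaussian bounds in metrics adapted to the degrees control how far diffusion travels. A cubic relation between volume and distance, together with layered examples, is known from the study of stochastic completeness (Wojciechowski, 2011; Grigor'yan et al., 2012). These results concern distance in the graph and do not control dependence on colours. Our proof uses the exponential conjugation of Combes & Thomas (1973) and Agmon (1982). The new ingredients are its application to colour refinement and the trace argument that selects the weights.

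**Polynomial methods (Sachdeva & Vishnoi, 2014; Ravi, 2026).** Chebyshev approximation gives depth of the order of the square root of the condition number, and Ravi applies such bounds to GNN depth. For $L+1$ on unweighted graphs this is $\sqrt N$ in the worst case. We know of no earlier general bound below $\sqrt N$ for message passing without identifiers.

**Compression by colours (Grohe et al., 2014; Bollen et al., 2023).** Stable colourings reduce linear systems exactly, and $r$-round colourings compress $r$-layer networks exactly. Theorem 5.3 shows that a colouring stopped well before stabilisation already handles resolvent networks, whose receptive field is unbounded.

## B Facts about Coarse-Graining

**Lemma B.1 (Céa's lemma).** *For every $x$ and every $y$ constant on the cells of $\pi$,*
$$\|R_\lambda x-R_\lambda^\pi x\|_{L+\lambda}\le\|R_\lambda x-y\|_{L+\lambda}.$$

*Proof.* For cell-constant $g$ we have $\langle(L+\lambda)R_\lambda^\pi x,g\rangle=\langle x,g\rangle$. So $R^\pi_\lambda x$ is the projection of $R_\lambda x$ onto the cell-constant functions in the energy inner product. ∎

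**Lemma B.2.** *Condition 2 of Definition 2.1 is equivalent to $\|R-R^{\sigma_n}\|\to0$. It implies $\|\psi(L_n)-\psi^{\sigma_n}\|\to0$ for every $\psi\in C_0[0,\infty)$.*

*Proof.* Both $\psi\mapsto\psi(L_n)$ and $\psi\mapsto\psi^{\sigma_n}$ are contractive algebra homomorphisms. The functions for which their difference tends to zero thus form a closed subalgebra. By Stone–Weierstrass, each of $e^{-z}$ and $(1+z)^{-1}$ generates $C_0[0,\infty)$. ∎

**Lemma B.3.** *Write $L_n=L^{\rm in}+L^{\rm out}$ for the contributions of edges within and between the cells of $\sigma_n$. Suppose $\|L^{\rm out}\|\le b$ for all $n$, and each cell is connected with spectral gap at least $g_n\to\infty$. Then condition 2 holds.*

*Proof.* Let $\|x\|=1$, $u=Rx$ and $w=u-J^\uparrow J^\downarrow u$. Then $\|u\|\le1$ and $g_n\|w\|^2\le\langle u,L^{\rm in}u\rangle\le1$. Moreover,
$$\langle w,L^{\rm in}w\rangle=\langle w,x-u-L^{\rm out}u\rangle\le(2+b)g_n^{-1/2}.$$
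Hence $\|w\|^2_{L+1}\le(2+b)g_n^{-1/2}+(1+b)g_n^{-1}$, uniformly in $x$. Apply Lemmas B.1 and B.2. ∎

## C Proofs of the Lower Bounds

### C.1 Separate and Glued Cycles

Fix $r,k\ge1$ and put $h=2r+1$. A *block* is a sequence of at least $2h+1$ independent sets, called layers, with consecutive layers completely joined. Its first $h$ and last $h$ layers are *blank*: each has $k$ nodes with feature zero. The remaining layers form its *core*.

Take $q$ blocks, with arbitrary features on the cores and arbitrary extra edges between different cores. We complete them in two ways.

- In $G^{\rm sep}$, the last layer of each block is completely joined to its own first layer.
- In $G^{\rm glue}$, the last layer of block $a$ is completely joined to the first layer of block $a+1$, modulo $q$.

**Lemma C.1.** *Each node has isomorphic rooted $r$-balls, including features, in $G^{\rm sep}$ and $G^{\rm glue}$.*

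*Proof.* The graphs differ only in edges between end layers of blocks. If $v$ is at distance greater than $r$ from all end layers, its two balls coincide.

Otherwise $v$ lies in one of the $r+1$ outermost layers at one end of a block. In either graph, its ball is contained in the $2r+1$ layers centred on its own. These are all blank and do not close up into a cycle. Both balls are therefore the $r$-ball of an infinite sequence of blank layers. ∎

**Lemma C.2.** *Suppose an unweighted graph contains a spanning sequence of between $2$ and $\ell$ layers, with sizes in $[k,2k]$ and consecutive layers completely joined. Its spectral gap is at least $k/(2\ell^2)$.*

*Proof.* Let $f$ have mean $m_i$ and variance $s_i^2$ on layer $i$. Then
$$\sum_{\{u,v\}\text{ edge}}(f_u-f_v)^2\ge k^2\Big(\sum_i(m_i-m_{i+1})^2+\sum_is_i^2\Big).$$
By Cauchy–Schwarz,
$$\sum_v(f_v-m_1)^2\le2k\Big(\sum_is_i^2+\ell^2\sum_i(m_i-m_{i+1})^2\Big).$$
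Comparing the two bounds proves the claim. ∎

### C.2 Proof of Theorem 3.1

Fix $(H,Y)$, with node weights $\mu_a$ and edge weights $A_{ab}$. Let $N$ run through a sequence along which $r(N)/N^{1/3}\to0$. Set
$$\ell=\Big\lceil\sqrt{r(N)N^{1/3}}\Big\rceil,\qquad k=\lfloor N/\ell\rfloor.$$
Then $r/\ell\to0$ and $k/\ell^2\to\infty$.

For each node $a$ of $H$, take a block with $\ell_a$ layers of size $k$, where $\sum_a\ell_a=\ell$ and $\ell_a/\ell\to\mu_a$. For large $N$, fewer than $\ell\le k$ nodes are left over, and we add them to one core layer. Give the core of block $a$ the feature $Y_a$.

Next add $\lfloor NA_{ab}\rfloor$ edges between the cores of $a$ and $b$. Each core contains a fraction of the nodes that is bounded below. We can therefore take these edges from boundedly many disjoint matchings, so their Laplacian has bounded norm.

Partition $G^{\rm sep}$ into its blocks. The blank fraction tends to zero, so the coarse weights and features converge to those of $(H,Y)$. Lemmas C.2 and B.3 give condition 2. Thus $G^{\rm sep}$ converges to $(H,Y)$.

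Partition $G^{\rm glue}$ into a single cell. By the same lemmas, it converges to the one-node graph $\bullet$ with feature $\bar Y=\sum_a\mu_aY_a$.

By Lemma C.1, the model has the same output on both graphs. Hence $f^*(H,Y)=f^*(\bullet,\bar Y)$. ∎

### C.3 Proof of Theorem 5.3(b)

Take two blocks of $3h$ layers, all of size $k=\lfloor N/(6h)\rfloor$, with no extra edges. Since $h\le3r\le N/6$, we have $k\ge1$ and $N/(12h)\le k\le N/(6h)$.

Let $x^+$ and $x^-$ be the indicators of the two cores, and put $X=x^+-x^-$. The resolvent preserves non-negativity and the sum on each component. Therefore
$$F_0(G^{\rm sep},X)=\tfrac13,\qquad F_0(G^{\rm glue},X)=\tfrac13-2\sum_v\mu_v\min\{(Rx^+)_v,(Rx^-)_v\},$$
where the last resolvent is that of $G^{\rm glue}$.

On layer-constant functions, $L+1$ acts as $u_i\mapsto u_i+k(2u_i-u_{i-1}-u_{i+1})$ on a cycle of length $6h$. On $\mathbb Z$, this operator has Green's function $\tanh(\gamma/2)e^{-\gamma|i|}$, where $2\sinh(\gamma/2)=k^{-1/2}$. In particular $\gamma\le k^{-1/2}$ and $\tanh(\gamma/2)=(4k+1)^{-1/2}$.

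The Green's function of the cycle is the periodisation of this one. Each core has $h$ layers and all distances on the cycle are at most $3h$. So at every node
$$Rx^\pm\ge\frac h{\sqrt{5k}}\,e^{-3h/\sqrt k}\ge e^{-54\sqrt{r^3/N}}.$$
Here we used $h^2/k\ge6h^3/N\ge48$ and $h^2/k\le12h^3/N\le324r^3/N$.

The two values of $F_0$ thus differ by at least $2e^{-54\sqrt{r^3/N}}$. By Lemma C.1, an $r$-local embedding has the same value on both graphs. ∎

## D Proof of Lemma 4.1

Write $L=\mathcal D-\mathcal A$, with $\mathcal D=M^{-1}D$ and $\mathcal A=M^{-1}A$. Both operators are self-adjoint.

**Step 1: Tridiagonal structure.** Decompose the space of signals into the orthogonal *shells*
$$U_0=V_s,\qquad U_j=V_{s+j}\ominus V_{s+j-1}\quad(0<j<\ell),\qquad U_\ell=V_{s+\ell-1}^\perp.$$
Let $\Pi_j$ be the corresponding projections, and write $f_j=\Pi_jf$.

By the definition of colour refinement, $\mathcal AV_r\subseteq V_{r+1}$. Self-adjointness then gives $\Pi_i\mathcal A\Pi_j=0$ for $|i-j|\ge2$.

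The degree function $\mathcal A\mathbf 1$ lies in $V_1$. Every function of $\mathcal D$ therefore preserves $V_r$ for $r\ge1$. Being self-adjoint, it commutes with all $\Pi_j$.

**Step 2: A trace inequality.** Put
$$\Delta=400\kappa/\ell,\qquad W=\mathcal D+\Delta,\qquad Q=W^{-1/2}\mathcal AW^{-1/2}.$$
Then $Q$ is block tridiagonal and $I-Q=W^{-1/2}(L+\Delta)W^{-1/2}$. Since $\mathcal D\pm\mathcal A\succeq0$, the spectrum of $Q$ lies in $(-1,1)$. Hence
$$S:=Q(I-Q)^{-1}Q\succeq\tfrac12Q^2.$$

We have $S=Q(I-Q)^{-1}-Q$ and $\operatorname{tr}Q=0$. The matrix $R_\Delta$ has non-negative entries and row sums $1/\Delta$. Consequently,
$$\operatorname{tr}S=\operatorname{tr}(\mathcal AR_\Delta)=\sum_{u,v}\frac{A_{uv}}{\mu_u}(R_\Delta)_{vu}\le\kappa\sum_v\mu_v\sum_u(R_\Delta)_{vu}=\frac\kappa\Delta=\frac\ell{400}.$$

Call $j$ *good* if $\operatorname{tr}(\Pi_jS\Pi_j)\le1/100$, and *bad* otherwise. At most $\ell/4$ indices are bad. So at least $\ell/2$ of the $\ell$ pairs $(j,j+1)$ are *good pairs*, meaning that both indices are good. For good $j$ and $g\in U_j$,
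$$\langle g,Sg\rangle\le\tfrac1{100}\|g\|^2,\qquad\|Qg\|\le\tfrac17\|g\|.\tag{1}$$

**Step 3: The energy controls all good shells at once.** For any $g$, let $g_\Gamma$ be the sum of its good components. We claim that
$$\|g_\Gamma\|^2\le2\langle g,(I-Q)g\rangle.\tag{2}$$

For each maximal interval $B$ of bad indices, let $g_B=\sum_{j\in B}g_j$. Let $b_B$ be the sum of the at most two good components adjacent to $B$. Distinct intervals are not coupled by $Q$, so
$$\langle g,(I-Q)g\rangle=\|g_\Gamma\|^2-\langle g_\Gamma,Qg_\Gamma\rangle+\sum_B\Big(\langle g_B,(I-Q)g_B\rangle-2\langle g_B,Qb_B\rangle\Big).$$

By (1) and tridiagonality, $|\langle g_\Gamma,Qg_\Gamma\rangle|\le\frac37\|g_\Gamma\|^2$.

Completing the square shows that the term for $B$ is at least $-\langle b_B,Sb_B\rangle$. By (1) and $S\succeq0$, this is at least $-\frac2{100}\|b_B\|^2$. Each good index is adjacent to at most two intervals, so the sum over $B$ is at least $-\frac4{100}\|g_\Gamma\|^2$.

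Since $1-\frac37-\frac4{100}>\frac12$, claim (2) follows.

Now take $g=W^{1/2}f$, so that $g_j=W^{1/2}f_j$. From (1) and (2),
$$\sum_{(j,j+1)\text{ good}}|\langle\mathcal Af_j,f_{j+1}\rangle|\le\tfrac17\|g_\Gamma\|^2\le\tfrac27\|f\|^2_{L+\Delta}\le\frac2{7\alpha^2}\|f\|^2_{L+\lambda},\tag{3}$$
where $\alpha=\min\{1,\sqrt{\lambda/\Delta}\}$.

**Step 4: Exponential conjugation.** Let $\rho_0=0$. Let $\rho_{j+1}-\rho_j$ equal $\alpha$ for good pairs and $0$ for all other pairs. Then $\rho_\ell\ge\alpha\ell/2=\rho$.

Put $E=\sum_je^{\rho_j}\Pi_j$ and $T=L+\lambda$. Tridiagonality gives
$$\langle ETE^{-1}f,f\rangle=\|f\|_T^2-2(\cosh\alpha-1)\sum_{(j,j+1)\text{ good}}\langle\mathcal Af_j,f_{j+1}\rangle.$$
For $\alpha\le1$ we have $2(\cosh\alpha-1)\le1.1\alpha^2$. By (3), the right side is at least $\frac12\|f\|_T^2$.

Apply this to $f=Eu$, where $u=R_\lambda x$. Since $x\in U_0$, we have $Ex=x$, and so
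$$\tfrac12\|Eu\|_T^2\le\langle Ex,Eu\rangle=\langle x,u\rangle\le\|x\|^2/\lambda.$$
The vector $y=u-e^{-\rho_\ell}Eu$ has no component in $U_\ell$, and hence lies in $V_{s+\ell}$. Finally,
$$\|u-y\|_T=e^{-\rho_\ell}\|Eu\|_T\le\sqrt{2/\lambda}\,e^{-\rho}\|x\|.\qquad∎$$

## E Proofs of the Upper Bounds

Heat kernels are stochastic matrices, so the absolute row sums of $\psi(L)$ are at most the total variation of $\hat\psi$. All hidden features are therefore bounded by a constant depending only on the network.

For a network without message steps and a partition $\pi$, let $Z'$ denote the features obtained on $G$ by replacing every $\psi(L)$ with $\psi^\pi$. After the first step, these are the features on $G/\pi$, copied back by $J^\uparrow$. It thus suffices to bound $\|Z-Z'\|$. Estimates for scalar signals are applied channel by channel.

### E.1 Proof of Theorem 5.3(a) and Corollary 5.4

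Write each resolvent power as a succession of resolvents, and let $m$ be their total number in the network. For $r\le m$, boundedness gives the claim. Otherwise put $\ell=\lfloor(r-1)/m\rfloor\ge r/(4m)$ and $\pi=\pi_r$.

Let $\varepsilon$ be the largest value of $e^{-\rho}$ in Lemma 4.1 over the shifts $\lambda$ used by the network. We show by induction that after $j$ resolvents,
$$\|Z-Z'\|+\operatorname{dist}(Z,V_{1+j\ell})\le C\varepsilon,\tag{4}$$
where $C$ depends only on the network.

Initially $Z=Z'=X\in V_1$. Pointwise steps are Lipschitz and preserve each $V_s$, so they preserve (4).

For the next resolvent, let $z$ be the projection of $Z$ onto $V_s$, where $s=1+j\ell$. By Lemma 4.1, $R_\lambda z$ is within $O(\varepsilon)$ of $V_{s+\ell}\subseteq V_r$ in the energy norm. Lemma B.1 gives $\|R_\lambda z-R_\lambda^\pi z\|=O(\varepsilon)$. Both resolvents have norm at most $1/\lambda$, and both $Z$ and $Z'$ are within $O(\varepsilon)$ of $z$. This proves (4), and with it Theorem 5.3(a).

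For the corollary, take nodes $v\in G$ and $v'\in G'$ with the same colour $c_r$. Their colours and features are unchanged in the disjoint union $G\sqcup G'$, which is unweighted and has at most $2N$ nodes. On this graph the supremum norm is at most $\sqrt{2N}$ times the weighted norm. So (4) gives
$$|Z_v-Z_{v'}|\le C\sqrt N\exp\Big(-c\min\big\{r,\sqrt{r^3/(2N)}\big\}\Big).$$
This is at most $1/N$ for the stated $r$, once the constant in the corollary is large enough. Define $g$ on each colour by choosing any node that has it. ∎

### E.2 Proof of Theorem 5.1

**Step 1: Removing message steps.** On a compact set, a continuous $\phi$ is a uniform limit of finite sums $\sum_ja_j(x)b_j(y)$, with $a_j$ and $b_j$ continuous. For such a sum, a message step is a composition of pointwise and filter steps.

Every step is uniformly continuous in the supremum norm on bounded features, uniformly over graphs. Hence $F$ is a uniform limit, over all weighted graphs, of networks without message steps. Both conclusions pass to uniform limits, so we may assume there are none.

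A continuous map $g$ on a compact set satisfies $|g(a)-g(b)|\le\eta+C_\eta|a-b|$ for every $\eta>0$. Pointwise steps therefore preserve the property that two uniformly bounded sequences of features have distance tending to zero.

**Step 2: The first limit.** Filters belong to $C_0[0,\infty)$. By Lemma B.2 and induction over the steps,
$$F(G_n,X_n)-F(G_n/\sigma_n,J^\downarrow X_n)\to0.$$
On a fixed node set, $F$ is continuous in the weights and features. So the second term tends to $F(H,Y)$.

**Step 3: The resolvent preserves shallow signals.** Call a norm-bounded sequence of signals $z_n$ *shallow* if
$$\operatorname{dist}(z_n,V_{s_n})\to0\quad\text{whenever}\quad\liminf s_n/N_n^{1/3}>0.$$
The channels of $X_n$ are shallow. So are linear combinations of shallow sequences and their limits uniformly in $n$.

Let $z_n$ be shallow, with $\|z_n\|\le1$, and fix $s_n$ as above. Let $q$ be the number of nodes of $H$. Choose $\gamma>0$ so that $\ell_n=\lceil\gamma N_n^{1/3}\rceil$ satisfies $(q+1)\ell_n\le s_n$ for large $n$. For $\lambda\ge1$ put
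$$\varepsilon_\lambda=\sqrt2\,\exp\big(-\sqrt{\lambda\gamma^3}/40\big).$$
For fixed $\lambda$ and large $n$, Lemma 4.1 gives, for every $x$ and $s\ge1$,
$$\operatorname{dist}(\lambda R_\lambda x,V_{s+\ell_n})\le\operatorname{dist}(x,V_s)+\varepsilon_\lambda\|x\|.\tag{5}$$

Let $\nu_i$ be the distinct eigenvalues of the Laplacian of $H$. The points $0$ and $\lambda/(\lambda+\nu_i)$ lie in $[0,1]$ and are separated by at least $c_H/\lambda$. Lagrange interpolation gives a polynomial $p_\lambda$ of degree at most $q$ with
$$p_\lambda(0)=0,\qquad p_\lambda\Big(\frac\lambda{\lambda+\nu_i}\Big)=\frac1{1+\nu_i}.$$
The absolute values of its coefficients sum to at most $C_H\lambda^q$.

The function $p_\lambda(\lambda/(\lambda+z))-1/(1+z)$ lies in $C_0[0,\infty)$ and vanishes at every $\nu_i$. Condition 1 and Lemma B.2 thus imply $\|p_\lambda(\lambda R_\lambda)-R\|\to0$.

Iterating (5) from $s=\ell_n$, and using $\|\lambda R_\lambda\|\le1$, we obtain
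$$\limsup_n\operatorname{dist}(Rz_n,V_{s_n})\le qC_H\lambda^q\varepsilon_\lambda.$$
The right side tends to zero as $\lambda\to\infty$. So $Rz_n$ is shallow.

**Step 4: Comparison with the coarse resolvent.** Take $s_n=r(N_n)-1$ and $\pi=\pi_{s_n}$, with $\ell_n$ and $\varepsilon_\lambda$ as in Step 3. We have
$$Rz_n=R_\lambda w_n,\qquad w_n=z_n+(\lambda-1)Rz_n.$$
By Step 3, $w_n$ is shallow, and $\|w_n\|\le\lambda$.

Replacing $w_n$ by its projection onto $V_{\ell_n}$ changes $R_\lambda w_n$ by $o(1)$ in the norm $\|\cdot\|_{L+\lambda}$. Apply Lemma 4.1 to this projection. Since $2\ell_n\le s_n$ and $\|\cdot\|_{L+1}\le\|\cdot\|_{L+\lambda}$,
$$\limsup_n\ \inf_{y\in V_{s_n}}\|Rz_n-y\|_{L+1}\le\sqrt\lambda\,\varepsilon_\lambda.$$
Letting $\lambda\to\infty$ and using Lemma B.1 gives $\|Rz_n-R^\pi z_n\|\to0$.

**Step 5: Conclusion.** By induction on $j\ge1$, the sequence $R^jz_n$ is shallow and $\|R^jz_n-(R^\pi)^jz_n\|\to0$. Polynomials in $(1+z)^{-1}$ without constant term are dense in $C_0[0,\infty)$. Hence, for every filter $\psi$, the sequence $\psi(L_n)z_n$ is shallow and
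$$\|\psi(L_n)z_n-\psi^\pi z_n\|\to0.$$

Pointwise steps also preserve shallowness. They map $V_s$ into itself, and averaging over cells preserves the bound on the features, so the observation in Step 1 applies.

Induction over the network now shows that all its features are shallow and that $\|Z-Z'\|\to0$. Therefore $F^{[r(N_n)-1]}(G_n,X_n)-F(G_n,X_n)\to0$, and Step 2 completes the proof. ∎
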